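# The Minimax Regret of Learning with a Given Set of Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds count either the options, treated as opaque actions, or the primitive state–action pairs. Neither count determines how hard it is to learn with a given set of options. We identify a quantity that does: the *star number* $\kappa$, which counts the options that can be told apart by the pairs they visit. In a deterministic problem it is, up to a logarithm, the size of the largest family of option trajectories none of which is covered by the others. We give an average-reward algorithm that runs options to termination and has regret $\widetilde O(\sqrt{H\kappa T})$, where $H$ bounds the bias span and the option durations. Its burn-in is polynomial in the size and diameter of the problem and in the logarithm of the number of options. For every set of options, we prove a matching lower bound once three known states and three known actions are adjoined. The lower bound also covers learners that interrupt options or play primitive actions.

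## 1 Introduction

An option (Sutton et al., 1999) is a policy that an agent follows until a stopping condition is met. Options restrict the behaviours available to a learner, in the hope of faster learning. Fruit and Lazaric (2017) began the regret analysis of this trade-off. They ran a variant of UCRL (Jaksch et al., 2010) on the semi-Markov decision process (SMDP) induced by the options, and compared its upper bound with the upper bound for primitive actions. They asked whether the structure lost in passing to the SMDP can be exploited, and whether regret yields a quantitative criterion for choosing options. Later work removed prior knowledge of the holding times (Fruit et al., 2017), treated finite horizons (Drappo et al., 2023, 2024), and studied Q-learning (Saha et al., 2026) and policy identification (Jonsson et al., 2026). The regret bounds in this line grow polynomially with the number of options, and the lower bound of Fruit and Lazaric concerns one specially built set of options. For primitive actions the rate $\sqrt{HSAT}$ is known (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). To our knowledge, no earlier result gives the regret of an arbitrary set of options.

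Overlap between policies has been studied in other models. Eldowa et al. (2024) bound the regret of bandits with known outcome distributions by a $\chi^2$-capacity, with lower bounds for particular policy sets. Coverability (Xie et al., 2023) and spanning capacity (Jia et al., 2023; Li et al., 2026) play a similar role in episodic problems. In our setting the overlap depends on unknown dynamics, there are no resets, and we seek the exact polynomial dependence on $H$.

In this paper we introduce an algorithm that shares each observed transition among all options (Sect. 3). We bound its regret by the star number and prove a corresponding lower bound (Sect. 4). Together these give the minimax regret of every set of options (Sect. 5). We then determine what options save in the navigation problem of Fruit and Lazaric (Sect. 6). The name "star number" comes from an analogous notion in active learning (Hanneke and Yang, 2015).

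## 2 Preliminaries

**MDPs and options.** A finite MDP has $S$ states and $A$ actions. Playing a pair $x=(s,a)$ produces an *outcome* $y=(r,s')\in[0,1]\times\mathcal S$ with law $p_x$. The laws of the pairs in a set $\mathcal X$ are unknown, and the others, if any, are known. Sums over $x$ range over $\mathcal X$.

The learner knows a set $\mathcal O$ of $O$ Markov options. An option $o$ has an initiation set $\mathcal I_o$, a possibly randomized stationary policy, and a probability $\beta_o(s)$ of stopping on arrival in $s$. The *decision states* are $\mathcal S_{\mathcal O}=\bigcup_o\mathcal I_o$. Options stop only in decision states, and the interaction starts in one.

A *launch* is a pair $z=(s,o)$ with $s\in\mathcal I_o$, and a *run* is one execution of it. There are $Z\le SO$ launches. For a run of $z$, let $\bar\tau_z$ and $\bar r_z$ be the expected duration and reward, $\bar P_z$ the law of the final state, and $\bar\mu_z(x)$ the expected number of plays of $x$.

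**Learning with options.** The diameter $D_{\mathcal O}$ is the largest, over two decision states, of the least expected time needed to go from one to the other by running options. The following is standard (Puterman, 1994, Ch. 11; Fruit and Lazaric, 2017, App. A).

**Proposition 1.** *If $D_{\mathcal O}$ and all $\bar\tau_z$ are finite, the equation*
$$u^*(s)=\max_{z=(s,o)}\{\bar r_z-\rho^*\bar\tau_z+\bar P_zu^*\},\qquad s\in\mathcal S_{\mathcal O},\tag{1}$$
*has a solution, and $\rho^*\in[0,1]$ is the best average reward of a policy over options.*

Since $u^*(s)\ge\bar P_zu^*-\bar\tau_z$ for every $z=(s,o)$, the span $\max u^*-\min u^*$ is at most $D_{\mathcal O}$.

**Definition 1.** *The regret after $T$ primitive steps is $\Delta(T)=T\rho^*-\sum_{t\le T}r_t$.*

Regret against the best primitive policy adds a term $T(\rho^*(M)-\rho^*)$ that does not depend on the learner (Fruit and Lazaric, 2017, Lem. 2). The learner observes every primitive transition.

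## 3 Shared Flow Elimination

Shared Flow Elimination (SFE, Fig. 1) works with *flows*. A flow is a vector $\lambda\ge0$ that gives the number of runs of each launch per unit of time. Phase I learns a rough model, which reveals how the options overlap. Phase II is phased elimination on flows, with a design chosen by a minimax argument as in Dudík et al. (2011). Given $T$, $\delta\in(0,1)$ and an integer $H$ (Asm. 1), set
$$\iota=\lceil\log_2(4SAOT/\delta)\rceil,\quad L=8H\iota,\quad \varepsilon=T^{-1/5},\quad B=T^{1/20},\quad n_j=2^j\lceil\varepsilon^{-4}\rceil .$$

> **Phase I. For** episodes $1,2,\dots$ **do**
> 1. Compute the empirical model and the errors $e_z$.
> 2. If some launch has $e_z>\varepsilon^2$, repeat: navigate to the set of states where such launches start, and run one of them.
> 3. Otherwise solve (1) in the empirical model with rewards $\hat r_z+e_z/\varepsilon^2$. Call the solution $(\tilde\rho,\tilde u)$ and follow a greedy policy.
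> 4. Check after each run. If step 3 has made $n_0$ runs in this episode, freeze the model and $\tilde\rho$, and go to Phase II. Otherwise, if some $x\in\mathcal X$ has been played more than $N(x)$ times in this episode, start a new one.
>
> **Phase II.** Compute $u$ and $\Lambda_0$ from (4) and (5). **For** stages $j=0,1,\dots$ **do**
>
> 5. Choose $\lambda^j\in\Lambda_j$ minimizing $\lambda\mapsto\max_{\lambda'\in\Lambda_j}U(\lambda',\lambda)$ to within $1$. Let $K_j$ be the value attained.
> 6. Execute $\lambda^j$ for $2^j$ rounds and compute $\tilde\ell^j$ from (7).
> 7. With $\alpha_j=c_0\sqrt{H\iota^3K_j/n_j}+T^{-1/2}$, set
> $$\Lambda_{j+1}=\{\lambda\in\Lambda_j:\langle\lambda,\tilde\ell^j\rangle\le\min\nolimits_{\lambda'\in\Lambda_j}\langle\lambda',\tilde\ell^j\rangle+2\alpha_j\}.$$

*Figure 1: SFE. Here $c_0$ is a large absolute constant. If an instruction cannot be carried out, SFE continues arbitrarily.*

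**Empirical model.** Each observed reward is replaced by a Bernoulli variable with that mean. Let $N(x)$ count the plays of $x$ before the episode, and let $\hat p_x$ be the empirical law of their outcomes. It is arbitrary if $N(x)=0$, and equals $p_x$ for known pairs. In the model, a run that has not stopped after $L$ steps is cut and sent to a fixed decision state. Hats denote quantities computed in this model. The error of a launch is
$$e_z=\sum_x\frac{\hat\mu_z(x)}{1+N(x)} .\tag{2}$$
To *navigate* to a set of decision states is to follow a policy that minimizes, in the model, the expected number of runs needed to reach it.

**Plausible flows.** For a run from $s$ to $s'$ with duration $\tau$ and total reward $R$, put
$$F_{\rho,v}=v(s)-v(s')+\rho\tau-R,\qquad \hat\ell_z(\rho,v)=\hat{\mathbb E}_zF_{\rho,v}.\tag{3}$$
Phase II first finds $u:\mathcal S_{\mathcal O}\to[0,H]$ such that, for all $z$,
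$$\hat\ell_z:=\hat\ell_z(\tilde\rho,u)\ge-e_z/\varepsilon^2-B\varepsilon^2 .\tag{4}$$
Let $\hat c_\lambda(s,s')=\sum_o\lambda_{s,o}\hat P_{s,o}(s')$. A *circulation* is a function $c\ge0$ on $\mathcal S_{\mathcal O}^2$ with equal inflow and outflow at each state. The polytope $\Lambda_0$ consists of the flows that satisfy, for some circulation $c$,
$$\langle\lambda,e\rangle\le B\varepsilon^4,\quad\langle\lambda,|\hat\ell|\rangle\le3B\varepsilon^2,\quad|\langle\lambda,\hat\tau\rangle-1|\le\varepsilon,\quad|\hat c_\lambda-c|\le\varepsilon c+B\varepsilon^3\ \text{entrywise}.\tag{5}$$

**Design.** Write $\hat\mu_\lambda=\sum_z\lambda_z\hat\mu_z$. For $Y\subseteq\mathcal X$, let $\hat{\mathbb P}_z(Y)$ be the probability that a run of $z$ plays a pair of $Y$, and let $\hat f_z(Y)=\min\{1,H\hat{\mathbb P}_z(Y)/\hat\tau_z\}$. Define
$$t^\lambda_z(x)=\frac{\hat\mu_z(x)}{\varepsilon^3+\hat\mu_\lambda(x)},\quad b^\lambda_z=\int_0^\infty\!\hat f_z(\{t_z^\lambda>\theta\})\,d\theta,\quad U(\lambda',\lambda)=\sum_z\lambda'_z\Big(b^\lambda_z+\frac{\|t^\lambda_z\|_1}{SA}\Big).\tag{6}$$
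Thus $U(\lambda',\lambda)$ measures how poorly the data from $\lambda$ cover $\lambda'$.

**Executing a flow.** Let $\lambda(s)=\sum_o\lambda_{s,o}$ and $\eta=20S\varepsilon$. In a *round*, state $s$ has a quota $k(s)=n_0\lambda(s)$ and a counter $J(s)$, initially zero. While some state $g$ has $J(g)<k(g)$, the agent acts as follows in its current state $s$.

- If $J(s)<(1+\eta)k(s)$, it runs option $o$ with probability $\lambda_{s,o}/\lambda(s)$ and increments $J(s)$. We call this a *regular* run.
- Otherwise it navigates to $g$.

**Shared estimates.** Let $v_{o,k}(y)$ be the model expectation of $\sum_{i=k}^\tau(\tilde\rho-r_i)-u(\text{final state})$, given that step $k$ of a run of $o$ has outcome $y$. Backward recursion defines it for every $y$. Let $\hat\mu_{z,k}(x)$ be the model probability that step $k$ of $z=(s,o)$ plays $x$.

Call $x$ *frequent* in stage $j$ if $\hat\mu_{\lambda^j}(x)\ge\varepsilon^3$. For such $x$, let $y_{x,i}$ be its first $m_j(x)=\lceil n_j\hat\mu_{\lambda^j}(x)/8\rceil$ outcomes in the stage, whichever options produced them. We use the usual one-step correction of a plug-in estimate:
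$$\psi_{z,x}=\sum_k\hat\mu_{z,k}(x)\,(v_{o,k}-\hat p_xv_{o,k}),\qquad\tilde\ell^j_z=\hat\ell_z+\sum_{x\text{ frequent}}\frac1{m_j(x)}\sum_{i\le m_j(x)}\psi_{z,x}(y_{x,i}).\tag{7}$$
The sample sizes are fixed before the stage starts. The errors at different pairs are therefore independent, which adaptive counts would not guarantee. Every computation in SFE is a dynamic, linear or convex program of polynomial size.

## 4 Regret Analysis

**Assumption 1.** *(a) $D_{\mathcal O}$ is finite and (1) has a solution of span at most $H$. (b) Before any step of any run, given the past, the expected number of steps left in the run is at most $H$.*

If holding times are bounded by $T_{\max}$, one may take $H=\lceil\max\{D_{\mathcal O},T_{\max}\}\rceil$.

A *detector* is a function $\gamma:\mathcal X\to[0,1]$. Each time $x$ is played, it fires independently with probability $\gamma(x)$.

**Definition 2.** *Consider launches $z_1,\dots,z_k$ and detectors $\gamma_1,\dots,\gamma_k$. Let $q_i$ be the probability that $\gamma_i$ fires during a run of $z_i$. They form a star if, for all $i$,*
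$$q_i>0\quad\text{and}\quad\sum_{j\ne i}\langle\bar\mu_{z_i},\gamma_j\rangle\le q_i/4 .\tag{8}$$
*The weight of the star is $\sum_i\min\{1,Hq_i/\bar\tau_{z_i}\}$. The star number $\kappa$ is the supremum of these weights.*

In a star, each launch triggers its own detector much more often than all the others together. If each firing had consequences lasting $H$ steps, the weight of $z_i$ would be roughly the fraction of time that an agent repeating $z_i$ spends under them.

**Theorem 1.** *There is an absolute constant $c$ such that, under Asm. 1 and with $D=\max\{D_{\mathcal O},H\}$, SFE satisfies with probability at least $1-\delta$*
$$\Delta(T)\le c\,\iota^{5/2}\sqrt{H(1+\kappa)T}+(SAD\iota)^c .$$

*Proof.* See App. A and B. There are three main steps. A cut argument shows that any plausible flow can be executed with few navigations, without a mixing assumption. Next, the variance that a launch collects on a set $Y$ is controlled by its probability of hitting $Y$, so $U$ bounds the estimation error. Finally, a large design value forces a large star, whose detectors are last-exit probabilities.

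*The bound.* SFE knows neither $\kappa$ nor $D_{\mathcal O}$. By Lem. 1 below, $\kappa\le\min\{Z,SA\}$. If holding times are at most $T_{\max}$ and $n$ options are run, the leading term is therefore $\widetilde O((D_{\mathcal O}+T_{\max})\sqrt{S_{\mathcal O}On})$, where $S_{\mathcal O}=|\mathcal S_{\mathcal O}|$. This already removes a factor $\sqrt{S_{\mathcal O}}$ from the diameter term of Fruit and Lazaric. The leading term is also $\widetilde O(\sqrt{HSAT})$, and it can be polynomially smaller than both.

If each decision state has a single launch, there is nothing to learn, although $\kappa$ may be large. A lower bound for every set of options must therefore give the agent some control over where it starts. Let $\nu=\lceil\log_2(S+1)\rceil$, assume $H\ge8\nu$, and put $w=H/8$. We adjoin a known *harness* with states $s_0,s_+,s_-$ and actions $a_0,a_1,a_2$.

- In $s_+$ every action pays $1$, and in $s_-$ every action pays $0$. The agent stays there with probability $1-1/w$ and otherwise moves to $s_0$. All other new pairs pay $1/2$.
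- Number the states of $\mathcal S_{\mathcal O}\cup\{s_0\}$ by residues modulo $S_{\mathcal O}+1$. From state $i$, action $a_0$ leads to $2i$, action $a_1$ leads to $2i+1$, and $a_2$ leads to $s_+$ or $s_-$ with equal probability. The remaining new pairs lead to $s_0$.
- The new states are decision states, and the old options stop in them. Each new action gives an option that starts and stops in every decision state.

A *kernel* $P$ is a substochastic matrix from old pairs to old states. A run ends if the missing mass is drawn, and we call $P$ *admissible* if its runs satisfy Asm. 1(b). Let $\mathcal M(P)$ be the set of harnessed MDPs whose transitions from old pairs to old states are given by $P$. The rewards of old pairs, and the division of the missing mass among the new states, are arbitrary. The unknown pairs are the old ones.

With $a_0$ and $a_1$, every numbered state is within $\nu$ steps of every other. So each of these MDPs has $D_{\mathcal O}\le\max\{w+\nu,2w+2\}\le H$. They all have the same star number $\kappa(P)$. It is at least $1$, as a single launch with $\gamma\equiv1$ shows.

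**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Take any set of options, any admissible $P$, and any star for $P$ of weight $W\ge1/2$. Put $P^\gamma(\cdot|x)=P(\cdot|x)\prod_i(1-\gamma_i(x))$. For $T\ge cH(SA)^3$, every algorithm, even one that chooses primitive actions freely, has on some MDP of $\mathcal M(P^\gamma)$ started in $s_0$*
$$\mathbb E[\Delta(T)^+]\ge\frac{\sqrt{HWT}}{c\log(2SA)} .$$

*Proof.* See App. C. Each detector becomes a trap that sends the agent to $s_+$ or $s_-$, and one trap is slightly favourable. The hard-to-find favourable transition follows Jaksch et al. (2010). Condition (8) makes it work with arbitrary options.

*The bound.* A learner that leaves the options may earn more than $\rho^*$. The positive part stops such gains on some trajectories from cancelling losses on others, so it is the natural counterpart of a high-probability upper bound.

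## 5 When Options Reduce the Regret

For a family $\mathcal P$ of admissible kernels, let
$$\mathfrak R_T(\mathcal P)=\inf_{\text{algorithms}}\ \sup_{P\in\mathcal P}\ \sup_{M\in\mathcal M(P)}\mathbb E[\Delta(T)^+],\qquad\kappa(\mathcal P)=\sup_{P\in\mathcal P}\kappa(P).$$
Call $\mathcal P$ *closed* if it is nonempty and stable under multiplying rows by numbers in $[0,1]$. Examples are all admissible kernels, all those supported on a given graph, and all row scalings of one kernel.

**Corollary 1.** *For every set of options, every $H\ge8\nu$, every closed family $\mathcal P$, and $T\ge(SAH\log_2(4O))^c$ with $c$ an absolute constant,*
$$\mathfrak R_T(\mathcal P)=\widetilde\Theta\big(\sqrt{H\kappa(\mathcal P)T}\big),$$
*where $\widetilde\Theta$ hides powers of $\log(SAOT)$. SFE attains this rate without knowing $\mathcal P$.*

*Proof.* Apply Thm. 1 with $\delta=1/T$, and Thm. 2 to a star of weight at least $\kappa(\mathcal P)/2$. Closedness gives $P^\gamma\in\mathcal P$. ∎

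The rate is unchanged if the laws of the new pairs are arbitrary and unknown, subject to Asm. 1 and $D_{\mathcal O}\le H$. Indeed, the new launches add at most $3(S_{\mathcal O}+3)$ to the weight of a star. Also $\kappa(\mathcal P)\ge S_{\mathcal O}$, by taking the zero kernel and one detector per decision state.

**Lemma 1.**

1. *$\kappa$ is at most the rank of the matrix $(\bar\mu_z(x))$. In particular, $\kappa\le\min\{Z,SA\}$.*
2. *$\kappa\le\frac43H\sum_x\max_z\bar\mu_z(x)/\bar\tau_z$.*
3. *Suppose each launch plays a deterministic sequence of distinct pairs. Let $k^*$ be the size of the largest family of launches in which each plays a pair of $\mathcal X$ that no other member plays. Then $k^*\le\kappa\le1+4k^*\lceil\log_2(HZ)\rceil$.*

The proof is in App. D. For closed families, and up to logarithms, three conclusions follow.

- Interrupting options or exploring with primitive actions does not improve the minimax regret.
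- If every state–action pair is the first step of some launch, the zero kernel gives $\kappa(\mathcal P)=SA$. So adding options on top of the primitive actions neither helps nor hurts.
- Duration alone has no value. Options that follow $k$ disjoint deterministic corridors have $\kappa=k$ for any lengths up to $H$, as do $k$ primitive actions.

## 6 Illustrative Example

Consider the options of Fruit and Lazaric (2017, Sect. 6) on a $d\times d$ grid with four deterministic moves, whose kernel we call $P_0$. For each cell and direction, an option repeats the move a uniform number of times in $\{1,\dots,\min\{m,l\}\}$. Here $l$ is the distance to the wall, and the option lasts one step if $l=0$. Thus $Z=SA=4d^2$ for every $m$, and $m=1$ gives the primitive actions.

Let $\mathcal P_{\rm rare}$ consist of the kernels obtained by scaling the rows of $P_0$ by numbers in $[1-1/H,1]$, so that exits from the grid are rare. Let $\mathcal P_{\rm any}$ allow all numbers in $[0,1]$.

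**Corollary 2.** *For $1\le m<d$, $H\ge\max\{m,8\nu\}$, and $T$ as in Cor. 1,*
$$\mathfrak R_T(\mathcal P_{\rm rare})=\widetilde\Theta\big(d\sqrt{HT/m}\big),\qquad\mathfrak R_T(\mathcal P_{\rm any})=\widetilde\Theta\big(d\sqrt{HT}\big).$$

**Discussion.** In comparing two upper bounds, Fruit and Lazaric found a factor $\sqrt m$ that comes from making fewer decisions. Cor. 2 (proved in App. E) shows that the minimax regret gains exactly this factor when exits are rare. The gain comes from overlap: about $m$ neighbouring launches visit nearly the same pairs, so a star contains few of them. It disappears when the environment can cut runs short, because each launch then has a private first step.

## 7 Conclusions

We determined, up to logarithms, the minimax regret of an arbitrary set of options equipped with a small harness. The result suggests $T(\rho^*(M)-\rho^*)+\sqrt{H\kappa T}$ as an objective for choosing options. Some limitations remain. The burn-in is a polynomial of large degree, which we did not optimize, and SFE is given $H$ and $T$. The upper bound needs no harness, but without one the minimax regret can be smaller, and we do not characterize it. Finally, our detectors use the Markov property, so options with memory would need a new argument.

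## A From Overlap to Stars

Let $\bar{\mathbb P}_z(Y)$ be the probability that a true run of $z$ plays a pair of $Y$. Put $\bar f_z(Y)=\min\{1,H\bar{\mathbb P}_z(Y)/\bar\tau_z\}$ and $\bar\mu_\lambda=\sum_z\lambda_z\bar\mu_z$.

**Lemma 2.** *Let $\lambda$ be a flow and $\theta\in(0,1]$. Let $\mathcal Z'$ be a set of launches on which $\lambda$ is positive and varies by a factor at most $R$. For $z\in\mathcal Z'$, let $Y_z\subseteq\mathcal X$ satisfy $\lambda_z\bar\mu_z\ge\theta\bar\mu_\lambda$ on $Y_z$. Then*
$$\theta\sum_{z\in\mathcal Z'}\bar f_z(Y_z)\le128\,\kappa\log_2(2RH).$$

*Proof.* Write $\pi_z=\bar{\mathbb P}_z(Y_z)$ and $f_z=\bar f_z(Y_z)$, and discard launches with $\pi_z=0$. The numbers
$$\lambda_z\pi_z/f_z=\lambda_z\max\{\pi_z,\bar\tau_z/H\}$$
vary by a factor at most $RH$. It suffices to prove $\theta\sum f_z\le128\kappa$ for a class of launches on which they lie in $[a,2a]$. All sums below are over this class.

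*Detectors.* We use the last-exit decomposition of potential theory (Chung, 1973). For $z=(s,o)$ and $x\in Y_z$, let $\gamma_z(x)$ be the probability that $o$, having just played $x$, stops without playing a pair of $Y_z$ again. Set $\gamma_z=0$ elsewhere. A run that hits $Y_z$ has exactly one last visit, so $\langle\bar\mu_z,\gamma_z\rangle=\pi_z$.

For the same reason, the expected number of firings after any given step is at most $1$. Conditioning on the first firing shows that the firing probability $q_z$ satisfies $\pi_z\le2q_z$.

*Selection.* Select each $z$ independently with probability $\sigma=\theta/32$. Let $I_z$ be the sum of $\langle\bar\mu_z,\gamma_{z'}\rangle$ over the selected $z'\ne z$. It is independent of whether $z$ is selected. By the hypothesis on $Y_{z'}$,
$$\sum_z\lambda_z\mathbb EI_z\le\sigma\sum_{z'}\langle\bar\mu_\lambda,\gamma_{z'}\rangle\le\frac\sigma\theta\sum_{z'}\lambda_{z'}\pi_{z'}\le\frac a{16}\sum_zf_z .$$
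Since $f_z/\pi_z\le\lambda_z/a$, Markov's inequality gives
$$\sum_zf_z\,\mathbb P(I_z>\pi_z/8)\le\frac8a\sum_z\lambda_z\mathbb EI_z\le\frac12\sum_zf_z .$$
Keep the selected launches with $I_z\le\pi_z/8$. They form a star, because $\pi_z/8\le q_z/4$, and each has weight at least $f_z/2$. The expected weight of this star is at least $\frac\sigma4\sum_zf_z$. ∎

## B Analysis of SFE (Proof of Theorem 1)

### B.1 Conventions

$C$ denotes an absolute constant and $\mathrm{poly}$ a quantity at most $(SAD\iota)^C$. Both may change from line to line. We write $a\preceq b$ for $a\le\mathrm{poly}\cdot b$. Since $\Delta(T)\le T$, we may assume $T\ge(SAD\iota)^c$, with $c$ so large that each of the finitely many occurrences of $\mathrm{poly}$ is at most $B=\varepsilon^{-1/4}$.

We use Freedman's inequality in its maximal form (see Beygelzimer et al., 2011). If $(X_i)$ is adapted, $|X_i|\le b$ and $0<\zeta\le1/(2b)$, then with probability $1-2e^{-C\iota}$, for all $n$,
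$$\Big|\sum_{i\le n}(X_i-\mathbb E_{i-1}X_i)\Big|\le\zeta\sum_{i\le n}\mathbb E_{i-1}X_i^2+C\iota/\zeta .\tag{9}$$
For $X_i\in[0,b]$ this gives $\sum\mathbb E_{i-1}X_i\le2\sum X_i+Cb\iota$. The number of concentration statements below is at most a fixed power of $SAOT$. They all hold together with probability $1-\delta/2$, and we work on that event. Rounding the rewards changes their sum by at most $C\sqrt{T\iota}$, so we take rewards to be binary.

By Asm. 1(b) and Markov's inequality, a run lasts more than $2Hk$ steps with probability at most $2^{-k}$. It therefore exceeds $L$ steps with probability at most $(\delta/4T)^4$. With probability $1-\delta/2$, the interaction coincides with one in which true runs are cut as in the model. We analyse that interaction.

Symbols without bar or hat, such as $\mathbb E_z$, $\tau_z$, $P_z$, $\mu_z$, $c_\lambda$ and $\ell_z(\rho,v)$, refer to true cut runs. Cutting changes $\bar\tau_z$, $\bar r_z$, $\bar P_z$ and $\bar\mu_z$ by at most $T^{-3}$ in $\ell_1$ norm.

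Take a recurrent class of a greedy policy for $u^*$. Let $\lambda^*$ be its stationary law on launches, divided by the mean duration. Then $\sum_z\lambda^*_z\le1$, $\langle\lambda^*,\bar\tau\rangle=1$ and $\langle\lambda^*,\bar r\rangle=\rho^*$. Moreover $c^*(s,s')=\sum_o\lambda^*_{s,o}\bar P_{s,o}(s')$ is a circulation. Hence, for $\rho\in[0,2]$ and $v$ of span $\preceq1$,
$$\ell_z(\rho^*,u^*)\ge-1/T,\qquad|\langle\lambda^*,\ell(\rho,v)\rangle-(\rho-\rho^*)|\le1/T .\tag{10}$$

### B.2 Accuracy of the Empirical Model

For finite measures let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The Cauchy–Schwarz and triangle inequalities give
$$|PF-QF|\le h\big(\sqrt{PF^2}+\sqrt{QF^2}\big).\tag{11}$$
For $0\le F\le b$ they also give
$$|\sqrt{PF}-\sqrt{QF}|\le h\sqrt b,\quad PF\le2QF+2bh^2,\quad|PF-QF|\le\varepsilon QF+2bh^2/\varepsilon .\tag{12}$$
Let $h_z$ be the distance between the true and model laws of a cut run of $z$. Inequalities (11) and (12) also apply to $\lambda$-weighted sums over launches, with $h^2$ replaced by $\langle\lambda,h^2\rangle=\sum_z\lambda_zh_z^2$.

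For the empirical law of $n$ samples on $2S$ points, $\mathbb P(\mathrm{KL}(\hat p\|p)>a)\le(n+1)^{2S}e^{-na}$ (Cover and Thomas, 2006, Thm. 11.2.1). Since $h^2\le\min\{2,\mathrm{KL}\}$, a union bound gives, in every episode,
$$h^2(p_x,\hat p_x)\preceq1/(1+N(x)).\tag{13}$$

**Lemma 3.** *In every episode and for every $z$, $h_z^2\preceq e_z\preceq\sum_x\mu_z(x)/(1+N(x))$.*

*Proof.* Let $Q_k$ be the law of a run whose first $k$ outcomes come from $\hat p$ and whose later outcomes come from $p$. Then $h^2(Q_k,Q_{k-1})=\sum_x\hat\mu_{z,k}(x)h^2(p_x,\hat p_x)$. The triangle inequality and (13) give
$$h_z^2\le L\sum_x\hat\mu_z(x)h^2(p_x,\hat p_x)\preceq e_z .$$
Exchanging $p$ and $\hat p$ gives $h_z^2\preceq\mathbb E_zG$, where $G\le L$ is the sum of $1/(1+N(x))$ over the unknown pairs played in the run. By (12), $e_z=\hat{\mathbb E}_zG\le2\mathbb E_zG+2Lh_z^2\preceq\mathbb E_zG$. ∎

**Lemma 4.** *Let $\mathcal G$ be a nonempty set of decision states, and suppose $e_z\le\varepsilon^2$ for all launches that start outside $\mathcal G$. In the model, $\mathcal G$ can be reached in at most $2D$ runs on average. Each actual navigation to $\mathcal G$ takes $\preceq1$ steps.*

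*Proof.* Let $d\le D$ be the least true expected time to reach a fixed state of $\mathcal G$. Each $s\notin\mathcal G$ has a launch with $\bar P_zd\le d(s)-1$. By Lem. 3 and (11), $\|\bar P_z-\hat P_z\|_1\preceq\varepsilon$, so $\hat P_zd\le d(s)-\frac12$. The optimal expected number of runs in the model therefore satisfies $\hat d\le2D$.

The navigation policy has $\hat P_z\hat d=\hat d(s)-1$ outside $\mathcal G$, hence $P_z\hat d\le\hat d(s)-\frac12$. From any state it needs at most $4D$ runs on average, and so at most $CD\iota$ runs with the required probability. ∎

### B.3 Phase I

**Lemma 5.** *The regret of Phase I is $\preceq\varepsilon^{-2}$. The frozen model satisfies*
$$\max_ze_z\le\varepsilon^2,\qquad|\tilde\rho-\rho^*|\preceq\varepsilon^2,\qquad\langle\lambda^*,e\rangle\preceq\varepsilon^4 .$$

*Proof.* Each episode but the last doubles some $1+N(x)$, so there are $\preceq1$ episodes. Within an episode, the sum of $1/(1+N(x))$ over the unknown pairs played is at most $SA+L$. By (9) and Lem. 3, the launches $z_i$ of the episode satisfy $\sum_ie_{z_i}\preceq1$.

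An episode of step 2 thus runs $\preceq\varepsilon^{-2}$ launches with $e_z>\varepsilon^2$. By Lem. 4 it lasts $\preceq\varepsilon^{-2}$ steps.

In an episode of step 3, Lem. 4 shows that the model is communicating. Its rewards lie in $[0,2\hat\tau_z]$, so $\tilde\rho\in[0,2]$ and $\tilde u$ has span at most $4LD$. We have $\hat\ell_z(\tilde\rho,\tilde u)\ge e_z/\varepsilon^2$, with equality for greedy launches. By (11),
$$|\ell_z(\tilde\rho,\tilde u)-\hat\ell_z(\tilde\rho,\tilde u)|\le\mathrm{poly}\sqrt{e_z}\le e_z/(2\varepsilon^2)+\mathrm{poly}\cdot\varepsilon^2 .$$
Summing against $\lambda^*$ and using (10) gives
$$\langle\lambda^*,e\rangle/(2\varepsilon^2)\le\tilde\rho-\rho^*+\mathrm{poly}\cdot\varepsilon^2 .\tag{14}$$

Let the episode have duration $t\le Ln_0$ and reward $R$. The values of $F_{\tilde\rho,\tilde u}$ telescope to $\tilde\rho t-R$, up to the span of $\tilde u$. Their conditional means sum to at most
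$$\tfrac32\varepsilon^{-2}\sum_ie_{z_i}+\mathrm{poly}\cdot n_0\varepsilon^2\preceq\varepsilon^{-2}.$$
By (9) with $\zeta=\varepsilon^2$, we get $\tilde\rho t-R\preceq\varepsilon^{-2}$. With (14), this gives $\rho^*t-R\preceq\varepsilon^{-2}$.

The same argument for $F_{\rho^*,u^*}$, using (10), gives $R-\rho^*t\preceq\varepsilon^{-2}$. The last episode has $t\ge n_0$, so $\tilde\rho-\rho^*\preceq\varepsilon^2$. The remaining claims follow from (14). ∎

### B.4 Plausible Flows

Write $\ell=\ell(\tilde\rho,u)$ and $\ell^*=\ell(\rho^*,u)=\ell-(\tilde\rho-\rho^*)\tau$.

**Lemma 6.** *System (4) is feasible and $\lambda^*\in\Lambda_0$. Every $\lambda\in\Lambda_0$, with its circulation $c$, satisfies:*

1. *$\sum_z\lambda_z\le2$, $\ \langle\lambda,h^2\rangle\preceq B\varepsilon^4$, $\ |\langle\lambda,\tau\rangle-1|\le2\varepsilon$, and $\langle\lambda,|\ell|+|\ell^*|\rangle\preceq B\varepsilon^2$.*
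2. *$|c_\lambda-c|\le3\varepsilon c+\mathrm{poly}\cdot B\varepsilon^3$ entrywise.*
3. *For $\rho\in[0,2]$, both $\sum_z\lambda_z\mathbb E_zF_{\rho,u}^2$ and $\sum_z\lambda_z\hat{\mathbb E}_zF_{\rho,u}^2$ are at most $CH$.*

*Proof.* By (10), (11) and Lem. 5, $\hat\ell_z(\tilde\rho,u^*)\ge-e_z/\varepsilon^2-\mathrm{poly}\cdot\varepsilon^2$. So a translate of $u^*$ solves (4).

Lem. 5 gives the first constraint of (5) for $\lambda^*$. By (4), $|\hat\ell_z|\le\hat\ell_z+2e_z/\varepsilon^2+2B\varepsilon^2$. By (10) and (11), $\langle\lambda^*,\hat\ell\rangle\preceq\varepsilon^2$. Together these give the second constraint. The third follows from (11), and the fourth from (12) with $c=c^*$.

Claims 1 and 2 follow from (5), Lem. 3, Lem. 5, (11) and (12). The last constraint of (5) gives $\|c\|_1\le3$, and therefore $\|c_\lambda-c\|_1\le10\varepsilon$.

For claim 3, Asm. 1(b) gives $\mathbb E_z\tau^2\le2\mathbb E_z\sum_{k\le\tau}(\tau-k+1)\le2H\tau_z$. Also $|\rho\tau-R|\le2\tau$ and $u(s)-P_zu\le|\ell_z|+\tau_z$. Using the identity $(u'-u)^2=u'^2-u^2+2u(u-u')$,
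$$\mathbb E_zF_{\rho,u}^2\le2\big(P_z(u^2)-u(s)^2\big)+4H(|\ell_z|+\tau_z)+16H\tau_z .$$
Since $c$ is a circulation, the $\lambda$-weighted sum of the first term is at most $2H^2\|c_\lambda-c\|_1\le1$. The other terms sum to at most $CH$. By (11), passing to $\hat{\mathbb E}_z$ adds at most $1$. ∎

### B.5 Executing a Flow

At all times $J(s)\le(1+\eta)k(s)+1$, and a complete round ends with $J(s)\ge k(s)$.

**Lemma 7.** *Each round spends $\preceq B/\varepsilon$ steps navigating. A complete round lasts at least $n_0/4$ steps. A complete stage $j$ plays every frequent pair $x$ at least $m_j(x)$ times.*

*Proof.* Let $J(s,s')$ count the regular runs from $s$ to $s'$ in the round. Define the *clock* $\phi(s)=\min\{J(s)/k(s),1+\eta\}$, with $\phi(s)=1+\eta$ if $k(s)=0$. Then $|J(s)-\phi(s)k(s)|\le1$. A regular run from $s$ ends in $s'$ with probability $c_\lambda(s,s')/\lambda(s)$. By (9) with $\zeta=\varepsilon$ and Lem. 6, at all times
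$$|J(s,s')-\phi(s)\,n_0\,c(s,s')|\le10\varepsilon\,n_0\,c(s,s')+\mathrm{poly}\cdot B/\varepsilon .\tag{15}$$

Consider the moment just after a navigation to $g$, so that $\phi(g)<1$. Divide $[1,1+\eta]$ into $S$ intervals of length $20\varepsilon$. There are at most $S-1$ other states, so one of the open intervals, say $(a,a+20\varepsilon)$, contains no clock. Let $V=\{s:\phi(s)\ge a+20\varepsilon\}$. Then $g\notin V$, and every navigation so far in the round started in $V$.

Count each regular run and each navigation as one move. Only regular runs enter $V$, and every navigation to $g$ leaves it. The circulation carries the same amount $\Phi$ into $V$ and out of $V$. By (15), up to errors $\preceq B/\varepsilon$,
$$\#\text{entries}\le(a+10\varepsilon)n_0\Phi,\qquad\#\text{regular exits}\ge(a+20\varepsilon-10\varepsilon)n_0\Phi .$$
Exits exceed entries by at most one. So there have been $\preceq B/\varepsilon$ navigations to $g$. Summing over $g$ and applying Lem. 4 proves the first claim.

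The conditional expected durations of the regular runs of a complete round sum to at least $n_0(1-2\varepsilon)$. Then (9) gives the second claim.

For a frequent $x$, (12) and Lem. 6 give $\mu_\lambda(x)\ge\frac12\hat\mu_\lambda(x)-L\langle\lambda,h^2\rangle\ge\frac13\hat\mu_\lambda(x)$. By (9), the stage plays $x$ at least $n_j\hat\mu_\lambda(x)/6-CL\iota$ times. This exceeds $m_j(x)$ because $n_j\hat\mu_\lambda(x)\ge1/\varepsilon$. ∎

### B.6 The Value of the Design

**Lemma 8.** *$K_j\le\min\{SA+2,\ C\iota^2(1+\kappa)\}$.*

*Proof.* A hitting probability is a monotone submodular function of the target set, and hence so is $\hat f_z$. The map $t\mapsto\int_0^\infty\hat f_z(\{t>\theta\})d\theta$ is then nondecreasing and convex on nonnegative vectors (Lovász, 1983). Each $t_z^\lambda(x)$ is convex in $\lambda$. So $U$ is continuous, convex in $\lambda$ and linear in $\lambda'$. The minimax theorem on the polytope $\Lambda_j$ gives
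$$K_j\le1+\max_{\lambda'}\min_\lambda U(\lambda',\lambda)\le1+\max_{\lambda\in\Lambda_0}U(\lambda,\lambda).$$
We have $\sum_z\lambda_z\|t_z^\lambda\|_1\le SA$ and $b^\lambda_z\le\|t_z^\lambda\|_1$, which proves the first bound.

For the second bound, a change of variable gives
$$\sum_z\lambda_zb_z^\lambda=\int_0^1\sum_z\hat f_z(Y_{z,\theta})\,d\theta,\qquad Y_{z,\theta}=\{x:\lambda_z\hat\mu_z(x)>\theta(\varepsilon^3+\hat\mu_\lambda(x))\}.$$
The range $\theta\le1/Z$ contributes at most $1$. Fix $\theta>1/Z$. By Lem. 6, at most $4L\langle\lambda,h^2\rangle/(\theta\varepsilon^3)\le1/\theta$ launches have $4L\lambda_zh_z^2>\theta\varepsilon^3$. Let $\mathcal Z'$ consist of the other launches with $Y_{z,\theta}\ne\emptyset$.

For $z\in\mathcal Z'$ and $x\in Y=Y_{z,\theta}$,
$$\hat{\mathbb P}_z(Y)\ge\hat\mu_z(x)/L\ge\theta\varepsilon^3/(L\lambda_z)\ge4h_z^2 .$$
The first inequality of (12) now gives $\bar{\mathbb P}_z(Y)\ge\hat{\mathbb P}_z(Y)/4$ and $\bar\mu_z(x)\ge\hat\mu_z(x)/4$. Also $\bar\tau_z\le2\hat\tau_z$, because $e_z\le\varepsilon^2$. By (12) and Lem. 6, $\bar\mu_\lambda(x)\le2(\varepsilon^3+\hat\mu_\lambda(x))$.

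Therefore $\hat f_z(Y)\le8\bar f_z(Y)$, and $\lambda_z\bar\mu_z\ge\frac\theta8\bar\mu_\lambda$ on $Y$. Moreover $\varepsilon^3/(LZ)\le\lambda_z\le2$ on $\mathcal Z'$. Lem. 2 gives $\sum_z\hat f_z(Y_{z,\theta})\le(1+C\iota\kappa)/\theta$. Integrating over $[1/Z,1]$ finishes the proof. ∎

### B.7 Accuracy of the Shared Estimates

**Lemma 9.** *After each complete stage $j$, $|\langle\lambda,\tilde\ell^j-\ell\rangle|\le\alpha_j$ for all $\lambda\in\Lambda_j$.*

*Proof.* Fix $z=(s,o)$. Write $F=F_{\tilde\rho,u}$, $t_z=t_z^{\lambda^j}$ and $b_z=b_z^{\lambda^j}$. Both $|F|$ and $|v_{o,k}|$ are at most $3L$, so $|\psi_{z,x}|\le6L\hat\mu_z(x)$.

*Bias.* Reveal the action, the outcome and the stopping decision of each step in turn, and follow the model's conditional expectation of $F$. Under the true law, this process has drift only when an outcome is revealed. Hence
$$\ell_z-\hat\ell_z=\mathbb E_z\Xi,\qquad\Xi=\sum_{k\le\tau}(p_{x_k}-\hat p_{x_k})v_{o,k},$$
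where $x_k$ is the pair played at step $k$. On the other hand, $\hat{\mathbb E}_z\Xi=\sum_xp_x\psi_{z,x}$.

By (11) and (13), $\hat{\mathbb E}_z\Xi^2\preceq e_z$. By (12) and Lem. 3, also $\mathbb E_z\Xi^2\preceq e_z$. Applying (11) to $\Xi$ gives
$$\Big|\ell_z-\hat\ell_z-\sum_xp_x\psi_{z,x}\Big|\preceq e_z .$$
A pair that is not frequent has $\hat\mu_z(x)\le2\varepsilon^3t_z(x)$. Omitting these pairs from the sum costs $\preceq\varepsilon^3\|t_z\|_1$.

*Variance.* Let $V_z(x)=\sum_k\hat\mu_{z,k}(x)\mathrm{Var}_{\hat p_x}(v_{o,k})$. Under the model, the process above is a martingale. The sum $V_z(Y)=\sum_{x\in Y}V_z(x)$ is the expected sum of its squared increments at the outcomes of pairs in $Y$. These all occur after a pair of $Y$ is first chosen. Orthogonality of increments gives
$$V_z(Y)\le\min\{\hat{\mathbb E}_zF^2,\ 9L^2\hat{\mathbb P}_z(Y)\}\le\omega_z\hat f_z(Y),\qquad\omega_z:=\hat{\mathbb E}_zF^2+9L^2\hat\tau_z/H .$$
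Integrating over the level sets of $t_z$ yields $\sum_xV_z(x)t_z(x)\le\omega_zb_z$.

By Cauchy–Schwarz, $\hat p_x\psi_{z,x}^2\le\hat\mu_z(x)V_z(x)$. By (12) and (13),
$$p_x\psi_{z,x}^2\le2\hat\mu_z(x)V_z(x)+\mathrm{poly}\cdot\hat\mu_z(x)^2/(1+N(x)).$$
A frequent pair has $\hat\mu_z(x)/m_j(x)\le16t_z(x)/n_j$.

*Concentration.* Draw the outcomes of each pair for the stage in advance. Given the past, the terms of (7) are independent, and by Lem. 7 they are all observed. Each has size $\preceq\|t_z\|_1/n_j$. Their variances sum to at most $(32\omega_zb_z+\mathrm{poly}\cdot\|t_z\|_1e_z)/n_j$. Since $1/n_j\le\varepsilon^3$, Bernstein's inequality and the bias bound give
$$|\tilde\ell^j_z-\ell_z|\le C\sqrt{\iota\omega_zb_z/n_j}+\mathrm{poly}\cdot(\varepsilon^3\|t_z\|_1+e_z).$$

Now sum against $\lambda\in\Lambda_j$. Lem. 6 gives $\langle\lambda,\omega\rangle\le CH\iota^2$. The design gives $\langle\lambda,b\rangle\le K_j$ and $\sum_z\lambda_z\|t_z\|_1\le SAK_j\preceq1$. By Cauchy–Schwarz, the total is at most $C\sqrt{H\iota^3K_j/n_j}+\mathrm{poly}\cdot\varepsilon^3\le\alpha_j$. ∎

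### B.8 Summing the Regret

By Lem. 9, a minimizer of $\langle\cdot,\ell\rangle$ on $\Lambda_0$ is never eliminated. Hence $\langle\lambda^{j+1}-\lambda^*,\ell\rangle\le4\alpha_j$. With (10), Lem. 5 and Lem. 6,
$$\langle\lambda^{j+1},\ell^*\rangle=\langle\lambda^{j+1}-\lambda^*,\ell\rangle+\langle\lambda^*,\ell^*\rangle-(\tilde\rho-\rho^*)\langle\lambda^{j+1}-\lambda^*,\tau\rangle\le4\alpha_j+\mathrm{poly}\cdot\varepsilon^3 .$$

The regret of Phase II is the sum of $F_{\rho^*,u}$ over its runs, up to $H+L$. By Lem. 7 there are at most $4T/n_0\le4/\varepsilon$ complete rounds. Navigations therefore contribute $\preceq B\varepsilon^{-2}$.

In a complete round with flow $\lambda$, the conditional means of the regular runs sum to at most
$$n_0\langle\lambda,\ell^*\rangle+\eta n_0\langle\lambda,|\ell^*|\rangle+3LS\le n_0\langle\lambda,\ell^*\rangle+\mathrm{poly}\cdot B/\varepsilon .$$
In the first round, and in a final incomplete round, they sum to at most $2n_0\langle\lambda,|\ell^*|\rangle+3LS\preceq B\varepsilon^{-2}$.

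By Lem. 6, the conditional second moments of all regular runs sum to at most $CHT$. So (9) with $\zeta=\sqrt{\iota/(HT)}$ bounds the deviation from the conditional means by $C\sqrt{HT\iota}$. Adding Phase I,
$$\Delta(T)\le8\sum_{j\text{ complete}}n_j\alpha_j+C\sqrt{HT\iota}+\mathrm{poly}\cdot T^{9/20}.$$
The last term is at most $\sqrt T$. The $n_j$ grow geometrically and sum to at most $4T$. By Lem. 8, the first term is at most $C\iota^{5/2}\sqrt{H(1+\kappa)T}$. ∎

## C The Lower Bound (Theorem 2)

**Equalizing the weights.** A star has at most $SA$ members (App. D). Those of weight at most $1/(4SA)$ contribute at most $1/4\le W/2$. Splitting the others dyadically gives a set $I$ of $k$ members with weights in $(f,2f]$, where
$$f\ge\frac1{8SA},\qquad kf\ge\frac W{C\log(2SA)} .$$
Set
$$\xi^2=\frac{(\nu+2)Hk}{8fT},\qquad g=\frac{\xi f}{16(\nu+2)},\qquad R=\frac{gT}{16}=\frac1{256}\sqrt{\frac{HkfT}{8(\nu+2)}} .$$
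The condition on $T$ ensures $\xi\le1/4$ and $R\ge w$. It suffices to find an MDP on which $\mathbb E[\Delta(T)^+]>R$.

**The MDPs.** Every old pair pays $1/2$. When it is played, all detectors of the star fire independently. If none fires, the next state is drawn from $P$, with the missing mass sent to $s_0$. Otherwise the firing detector of least index *catches* the agent.

In $M_0$, a catch leads to $s_+$ with probability $\frac12-\xi$ and to $s_-$ otherwise. For $i\in I$, the MDP $M_i$ differs only in that a catch by $\gamma_i$ leads to $s_+$ with probability $\frac12+\xi$. All these MDPs belong to $\mathcal M(P^\gamma)$.

**Optimal gains.** In $M_0$, repeating $a_0$ shows that $\rho^*\ge1/2$. In $M_i$, consider the following cycle: run $z_i$, wait until leaving $s_\pm$ if caught, and return to the start of $z_i$ in at most $\nu$ steps.

By (8), the agent is caught by $\gamma_i$ with probability between $\frac34q_i$ and $q_i$. It is caught by another detector with probability at most $q_i/4$. Relative to a reward of $1/2$ per step, these catches earn $\xi w$ and $-\xi w$ in expectation. With $y=Hq_i/\bar\tau_{z_i}$, the renewal–reward theorem gives
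$$\rho^*-\frac12\ge\frac{\xi wq_i/2}{\bar\tau_{z_i}+\nu+\frac54wq_i}\ge\frac{\xi y/16}{\nu+1+y}\ge g .$$

**Change of measure.** Suppose that $\mathbb E[\Delta(T)^+]\le R$ on $M_0$ and on every $M_i$. Let $X=T/2-\sum_{t\le T}r_t$, and let $G_i$ count the catches by $\gamma_i$.

Put $\Psi(s_\pm)=\pm w/2$ and $\Psi=0$ elsewhere. In $M_0$, whichever action is played, $r_t-\frac12+\Psi(s_{t+1})-\Psi(s_t)$ has conditional mean $-\xi w$ times the probability of a catch. Therefore
$$\mathbb E_0X\ge\xi w\sum_{i\in I}\mathbb E_0G_i-w/2 .$$
In $M_0$ we have $X\le\Delta(T)$, so $\mathbb E_0X^+\le R$. This has two consequences. First, some $i\in I$ has $\mathbb E_0G_i\le2R/(\xi wk)$. Second, $\mathbb E_0X^-\le2R$, so $\mathbb P_0(X<-8R)\le1/4$.

Include the index of each catch in the trajectory. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0G_i\cdot2\xi\log\frac{1+2\xi}{1-2\xi}\le16\xi^2\cdot\frac{2R}{\xi wk}=\frac18 .$$
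By Pinsker's inequality, $\mathbb P_i(X\ge-8R)\ge1/2$. In $M_i$ we have $\Delta(T)\ge X+gT=X+16R$. Thus $\mathbb E_i[\Delta(T)^+]\ge4R$, a contradiction. ∎

## D Properties of the Star Number (Lemma 1)

1. Since $\langle\bar\mu_{z_i},\gamma_i\rangle\ge q_i$, condition (8) makes the matrix $(\langle\bar\mu_{z_i},\gamma_j\rangle)_{i,j}$ strictly diagonally dominant. It is therefore invertible. So the launches of a star are distinct, and their number is at most the rank of $(\bar\mu_z(x))$.

2. The functions $\gamma_i'=(\gamma_i-\sum_{j\ne i}\gamma_j)^+$ are at most $1$ and have disjoint supports. By (8), $q_i\le\frac43\langle\bar\mu_{z_i},\gamma_i'\rangle$. Multiply by $H/\bar\tau_{z_i}$ and sum over $i$.

3. Indicators of private pairs form a star of weight $k^*$. Conversely, in any star the members with $q_i\le1/(HZ)$ have total weight at most $1$. The others fall into $\lceil\log_2(HZ)\rceil$ classes $q_i\in(q/2,q]$, where $1/q$ is a power of two. Fix one class.

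   For each member $i$ and pair $x$, make $1/q$ independent trials with success probability $\gamma_i(x)$. Mark $x$ with $i$ if any trial succeeds. Keep $i$ if its trajectory carries the mark $i$ and no other mark. With $y=q_i/q\in(\frac12,1]$, this has probability at least $1-e^{-y}-y/4\ge1/4$.

   A marked pair on one kept trajectory lies on no other kept trajectory, so at most $k^*$ members are kept. The class therefore has at most $4k^*$ members. ∎

## E Details of the Illustrative Example (Corollary 2)

The family $\mathcal P_{\rm any}$ is closed and contains the zero kernel, so $\kappa(\mathcal P_{\rm any})=4d^2$. Cor. 1 gives the second rate.

**Upper bound for $\mathcal P_{\rm rare}$.** Fix a line and a direction, and number its cells $1,\dots,d$. For $j<d$, put $m_j=\min\{m,d-j\}$ and $E_j=j+m_j$. Under $P_0$, the launch from $j$ plays the pair at cell $x\in[j,E_j)$ with probability $\mu^0_j(x)=(E_j-x)/m_j$. Under any $P\in\mathcal P_{\rm rare}$ we have $\mu_j^0/4\le\bar\mu_j\le\mu_j^0$, since $(1-1/H)^m\ge1/4$.

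Cut the cells $1,\dots,d-1$ greedily into windows $\{j,\dots,j+\lfloor m_j/2\rfloor\}$. There are $O(d/m+\log 2m)$ of them. Let $j_1<j_2<j_3$ lie in one window. The sequence $E_j$ is nondecreasing and $m_j$ is nonincreasing. Hence $\mu^0_{j_1}\ge1/2$ on $[j_2,j_3)$, and $\mu^0_{j_3}\ge\mu^0_{j_2}$ from $j_3$ on. It follows that $\bar\mu_{j_2}\le8(\bar\mu_{j_1}+\bar\mu_{j_3})$.

Split a star into classes $q_i\in(q/2,q]$ as in App. D. Suppose a class has $k\ge3$ members in one window, the outermost being $z$ and $z'$. Summing over the inner members and using (8),
$$(k-2)\,q/2\le\sum_i\langle\bar\mu_{z_i},\gamma_i\rangle\le8\sum_i\langle\bar\mu_z+\bar\mu_{z'},\gamma_i\rangle\le4q .$$
So $k\le10$. There are $4d$ directed lines, each with one further launch into the wall. Hence $\kappa(P)=\widetilde O(d^2/m)$, and Thm. 1 applies with $\delta=1/T$.

**Lower bound for $\mathcal P_{\rm rare}$.** In each row, take the rightward launches from the cells $1+im$, for $0\le i<\lfloor(d-1)/m\rfloor$. They use disjoint sets of $m$ pairs. Give each a detector equal to $1/H$ on its own pairs and $0$ elsewhere.

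Under $P_0$, the firing probability is $\mathbb E[1-(1-1/H)^\tau]\ge\bar\tau/(2H)$, because $\tau\le H$. These launches therefore form a star of weight at least $\frac12d\lfloor(d-1)/m\rfloor\ge\max\{1,d^2/(8m)\}$. Since $P_0^\gamma\in\mathcal P_{\rm rare}$, Thm. 2 gives the claim. ∎
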